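# Uniquely solvable graph Volterra models and their expressibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order interactions in networks can be described by autoregressive graph Volterra models (AGVMs), which equate each node signal to a polynomial in the node signals plus an exogenous input. Such a model predicts a signal only when its equations have exactly one real solution. This paper determines the input-output functions of AGVMs that have this property for every input, assuming that each node has its own input and that any number of auxiliary nodes is allowed. Second-order models yield exactly the rational functions without real poles. Third-order models yield exactly the continuous functions whose graphs can be described by polynomial equations and their negations, and higher orders add nothing. The answer changes when uniqueness is secured by cascading monotone subnetworks, with self-interactions permitted. At order $P\ge3$, such cascades yield exactly those functions of the same class whose Puiseux exponents have no prime above $P$ in their denominators. Hence, raising the order of a monotone cascade to $P$ increases its expressibility if and only if $P$ is prime. Consequences for distribution grids and link prediction are discussed.

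**Keywords:** Higher-order interactions, Volterra series, Unique solvability, Monotone networks, Real algebraic geometry

## 1 Introduction

Signals in power, social, and brain networks are often shaped by groups of nodes acting together. To describe such effects, Yang, Coutino, Leus, and Giannakis [1] combined structural equation models (SEMs) with Volterra series. Their autoregressive graph Volterra model (AGVM) assigns a kernel to each group of nodes, and they give conditions under which the kernels can be identified from data that obey the model.

The expressibility of the AGVM is motivated in [1] by the approximation property of Volterra series [2]. That property concerns explicit maps from inputs to outputs. An AGVM is implicit, because the same signal appears on both sides of its equations. Feedback can therefore produce responses that are not polynomial, but it can also leave the model with no real solution or with several. This raises the question studied here: *which responses can an AGVM of a given order produce if it must always determine its own signal?*

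Unique solvability is a standard requirement for cyclic causal models [3] and implicit neural networks [4], and monotonicity is a common way to enforce it [5]. For polynomial equations, the closest results come from work on the real Jacobian problem. Kurdyka and Rusek [6] proved that a real quadratic map with nowhere singular Jacobian has a rational inverse. Campbell [7] showed that a real polynomial diffeomorphism induces a field extension of odd degree without nontrivial automorphisms. Related parity arguments appear in [8, 9]. The degree of a polynomial bijection can also be lowered to three by adding variables [10, 11]. These results constrain or transform a bijection that is already given. They do not construct one with a prescribed response.

This work provides that construction and obtains an exact answer at every order. The difficulty is that uniqueness must survive arbitrary inputs at the auxiliary nodes, so it does not suffice to write down an equation for the desired response. The response may also fail to be differentiable, and it may have complex poles through real points. We show that order three nevertheless realizes every continuous function that can be defined without inequalities, and that no order realizes anything else. For cascades of monotone subnetworks, we find an infinite hierarchy indexed by the primes and characterize each of its levels.

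*Paper outline.* Section 2 recalls the model, and Sect. 3 defines its responses. Section 4 states the characterizations, which Sect. 5 applies to power and social networks. Section 6 concludes, and the Appendix contains the proofs.

*Notation.* Vectors and matrices are set in boldface, and $\|\boldsymbol z\|^2:=\boldsymbol z^\top\boldsymbol z$. The field of formal real Laurent series is $\mathbb R((t))$, and $\mathbb P:=\bigcup_n\mathbb R((t^{1/n}))$ is the real closed field of Puiseux series. Roots of odd order are always the real ones.

## 2 Preliminaries

Let $\boldsymbol x\in\mathbb R^N$ be a signal on the $N$ nodes of a graph, and let $\boldsymbol\zeta\in\mathbb R^N$ be an exogenous input. A linear SEM reads $\boldsymbol x=\boldsymbol A\boldsymbol x+\boldsymbol\Gamma\boldsymbol\zeta$. The AGVM of order $P$ with product interactions [1] extends it to

$$x_i=h_i^{(0)}+\sum_{q=1}^{P}\ \sum_{k_1\le\dots\le k_q}h_i^{(q)}(k_1,\dots,k_q)\,x_{k_1}\cdots x_{k_q}+[\boldsymbol\Gamma\boldsymbol\zeta]_i .\tag{1}$$

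As in [1, Theorem 1], the matrix $\boldsymbol\Gamma$ is diagonal with nonzero diagonal entries. It only rescales the inputs, so we set $\boldsymbol\Gamma=\boldsymbol I$. Moving the kernels to the left gives

$$\boldsymbol F(\boldsymbol x)=\boldsymbol\zeta,\tag{2}$$

where $\boldsymbol F$ can be any polynomial map of degree at most $P$. We call the model *simple* if no node appears on the right of its own equation in (1) and no product repeats a factor. For $P=2$, these are Assumptions A.3 and A.4 of [1].

## 3 Unique solvability in graphs

A linear SEM determines its signal when $\boldsymbol I-\boldsymbol A$ is invertible. The nonlinear counterpart is as follows.

**Definition 1** An AGVM is *uniquely solvable* if (2) has exactly one real solution for every $\boldsymbol\zeta\in\mathbb R^N$. Feed $\boldsymbol u\in\mathbb R^k$ to $k$ chosen nodes of such a model, and set the other inputs to zero. The signal $\phi(\boldsymbol u)$ at a chosen output node is a *response* of the model.

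The number of nodes is unrestricted throughout. At order one, the responses are the affine functions.

A map $\boldsymbol G$ is *monotone* if $(\boldsymbol G(\boldsymbol z)-\boldsymbol G(\boldsymbol z'))^\top(\boldsymbol z-\boldsymbol z')\ge0$ for all $\boldsymbol z,\boldsymbol z'$.

**Definition 2** An AGVM is a *monotone cascade* if its nodes split into ordered groups with two properties. The equations of each group involve only that group and earlier ones. For all values of the earlier signals, the corresponding components of $\boldsymbol F$ form a monotone bijection in the signals of the group.

A monotone cascade is uniquely solvable, one group at a time.

*Remark 1* Monotone cascades are not required to be simple. Without self-interactions, the symmetrized Jacobian of a group would be positive semidefinite with unit diagonal. Its entries would be bounded polynomials, hence constants, and the group would be affine in its own signals.

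Two properties of a function will decide whether it is a response.

**Definition 3** A subset of a real coordinate space is *constructible* if it can be described by finitely many real polynomial equations, combined with "and", "or", and "not". A function is constructible if its graph is.

The signs $<$ and $\le$ are not allowed in the description. Thus $u^{1/3}$ is constructible, and so is $u_1^3/(u_1^2+u_2^2)$ extended by zero. The functions $|u|$ and $\sqrt{1+u^2}$ are not.

An *arc* is a point $\boldsymbol u(t)\in\mathbb R((t))^k$. Negative exponents are allowed, so an arc can run to infinity. For constructible $\phi$, the description of the graph singles out one Puiseux series $\phi(\boldsymbol u(t))\in\mathbb P$.

**Definition 4** The *ramification index* $e(\phi)$ of a constructible function $\phi:\mathbb R^k\to\mathbb R$ is the least common denominator of the exponents of $\phi(\boldsymbol u(t))$, taken over all arcs.

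This index is finite and odd (Lemma 2 in the Appendix). For instance, the real solution of $y^5+y=u$ has index five, because it begins with $t^{-1/5}$ along $u=1/t$.

## 4 Expressibility of AGVM

We start with order two, the case analyzed in [1]. The necessity part of the first result is due to Kurdyka and Rusek [6].

**Theorem 1** *A function $\phi:\mathbb R^k\to\mathbb R$ is a response of a uniquely solvable second-order AGVM if and only if it is a ratio of polynomials whose denominator has no real zero. The model can be chosen to be a monotone cascade.*

*Proof* Given in the Appendix. □

Thus no uniquely solvable second-order network, however large, can invert $y^3+y$. The next theorem is the main result.

**Theorem 2** *Let $P\ge3$. A function $\phi:\mathbb R^k\to\mathbb R$ is a response of a monotone cascade of order $P$ if and only if it is continuous, it is constructible, and no prime factor of $e(\phi)$ exceeds $P$.*

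*Proof* Given in the Appendix. □

By Theorems 1 and 2, monotone cascades of order $P\ge2$ have more responses than those of order $P-1$ exactly when $P$ is prime. The algebraic degree of $\phi$ does not enter the criterion. Without monotonicity, the hierarchy stops at three.

**Theorem 3** *Let $P\ge3$. A function $\phi:\mathbb R^k\to\mathbb R$ is a response of a uniquely solvable AGVM of order $P$ if and only if it is continuous and constructible. The model can be chosen to be simple and of order three.*

*Proof* Given in the Appendix. □

To see the gap between Theorems 2 and 3, consider the third-order model

$$x_1=x_2x_3+x_1^2x_3-x_1x_2^2+\zeta_1,\qquad x_2=-x_1^2+\zeta_2,\qquad x_3=x_1x_2-x_1^3+\zeta_3 .$$

Eliminating $x_2$ and $x_3$ gives $x_1^5+x_1=\zeta_1+\zeta_2\zeta_3$, so the model is uniquely solvable. By Theorem 2, no monotone cascade of order below five has the same response from $\zeta_1$ to $x_1$. Table 1 lists further examples.

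**Table 1** Least order of a model with the given response, where $p$ is any odd prime

| Response | Uniquely solvable AGVM | Monotone cascade |
|---|---|---|
| $1/(1+u^2)$ | 2 | 2 |
| $u_1^3/(u_1^2+u_2^2)$ | 3 | 3 |
| $\big((1+u^2)/(2+u^2)\big)^{1/p}$ | 3 | 3 |
| $(1+u^2)^{1/p}$ | 3 | $p$ |
| $\sqrt{1+u^2}$ | none | none |

The necessity part of Theorem 3 also yields two simple tests. The first is the counterpart of the degree condition in [7].

**Corollary 1** *Let $\phi$ be a response of a uniquely solvable AGVM of any order.*

*(a) If $\phi$ is, on a nonempty open set, a root of an irreducible polynomial over $\mathbb R(\boldsymbol u)$, then that polynomial has odd degree.*

*(b) If $k=1$ and $\phi$ is bounded, then its limits at $+\infty$ and $-\infty$ are equal.*

*Proof* Given in the Appendix. □

## 5 Applications

We now return to the two application areas of [1]. The statements below concern exact representation and do not limit approximate fitting.

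### 5.1 Voltages in distribution grids

Consider one line with resistance $\rho>0$ and reactance $\xi$, fed at unit voltage and serving active and reactive loads $u_1$ and $u_2$. By the branch flow equations [12], the squared voltage magnitude $y$ at the load obeys

$$y^2-(1-2\rho u_1-2\xi u_2)\,y+(\rho^2+\xi^2)(u_1^2+u_2^2)=0 .$$

The discriminant is $1-4(\rho u_1+\xi u_2)-4(\xi u_1-\rho u_2)^2$. It takes negative values, so it is not a square and the quadratic is irreducible. By Corollary 1(a), no uniquely solvable AGVM reproduces this voltage exactly, even on a small open set of loads. Neither extra nodes nor a higher order can remove the obstruction.

### 5.2 Link scores in social networks

The baselines for triangle closure in [1, 13] include the arithmetic, geometric, and harmonic means of three edge weights. Write the nonnegative weights as $u_1^2,u_2^2,u_3^2$. The arithmetic mean is then a second-order response. The other two means are

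$$(u_1u_2u_3)^{2/3}\qquad\text{and}\qquad\frac{3u_1^2u_2^2u_3^2}{u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2},$$

where the latter is extended by zero. Both are continuous and constructible, with ramification indices three and one. Both are therefore responses of third-order monotone cascades, while Theorem 1 excludes them at order two.

The link predictor of [1] also uses a sigmoid. By Corollary 1(b), no function that saturates at two different levels is a response at any order. Such a nonlinearity must therefore be supplied outside a uniquely solvable AGVM.

## 6 Conclusions

This paper characterized the responses of uniquely solvable AGVMs in which every node has an input and auxiliary nodes are unrestricted. Order two gives the rational functions without real poles, and every higher order gives the continuous constructible functions. For monotone cascades of order at least three, the required order is governed by the largest prime factor of the ramification index. The proofs give no bound on the number of auxiliary nodes, and finding one is a natural next problem.

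## Appendix

We use the following standard facts. See [14] for F.1–F.4 and [15, 16] for F.5–F.6.

**F.1** (Transfer) A first-order statement with real parameters that holds over $\mathbb R$ holds over every real closed field containing $\mathbb R$.

**F.2** (Artin–Schreier) An element of a formally real field that is nonnegative under every ordering is a sum of squares. The orderings form a compact space in which each condition $a>0$ is open.

**F.3** (Positivstellensatz) If a polynomial $f$ is positive on a real algebraic set, then $f\sigma_1=1+\sigma_2$ on that set for some sums of squares of polynomials $\sigma_1,\sigma_2$.

**F.4** (Łojasiewicz) Let $\psi$ be continuous and semialgebraic on a real algebraic set, and let it vanish wherever a polynomial $d$ does. For every large integer $M$, there is $\Lambda=c(1+\|\boldsymbol u\|^2)^j$, with $c>0$, such that $|\psi|^M\le\Lambda|d|/2$ on that set.

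**F.5** (a) A finite extension of a henselian field of residue characteristic zero is trivial if it changes neither the residue field nor the value group. (b) The extensions of a valuation to a finite separable extension $\mathbb K(y)$ correspond to the irreducible factors of the minimal polynomial of $y$ over the henselization. The residues of an element at these extensions can be prescribed independently. (c) Every enlargement of the ordered value group is realized by a henselian extension with the same residue field.

**F.6** (Ax–Kochen–Ershov) An extension of henselian fields of residue characteristic zero is elementary if the extensions of residue fields and of value groups are.

An ordered field containing $\mathbb R$ carries a *natural valuation* $\nu$. Its valuation ring consists of the elements bounded by a real number, and its residue field is $\mathbb R$. On a real closed field, this valuation is henselian.

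The first lemma is a known parity argument [8, 9], included for completeness.

**Lemma 1** *If a polynomial map $\pi$ is injective on a constructible set $\mathcal X$, then $\pi(\mathcal X)$ is constructible. Consequently, every response is continuous and constructible.*

*Proof* Split $\mathcal X$ into pieces $\{f=0,\ d\ne0\}$, and adjoin a coordinate $1/d$ to each. We may thus assume that $\mathcal X$ is an irreducible algebraic set, and use induction on its dimension.

The Zariski closure $\mathcal Y$ of $\pi(\mathcal X)$ is irreducible of the same dimension. Outside a proper algebraic subset $\mathcal Y'$, every point of $\mathcal Y$ has the same finite number of preimages in the complexification of $\mathcal X$. One such point has exactly one real preimage, so this number is odd. Hence $\mathcal Y\setminus\mathcal Y'\subseteq\pi(\mathcal X)$. Induction handles $\mathcal X\cap\pi^{-1}(\mathcal Y')$.

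The graph of a response is an injective projection of the algebraic set $\{(\boldsymbol u,\boldsymbol x):\boldsymbol F(\boldsymbol x)=(\boldsymbol u,\boldsymbol 0)\}$. Finally, $\boldsymbol F^{-1}$ is continuous by invariance of domain. □

**Lemma 2** *The ramification index of a constructible function is finite and odd.*

*Proof* For an arc $\boldsymbol u$, the description of the graph has exactly one solution $y\in\mathbb P$ by F.1. Some polynomial in the description is nonzero after substituting $\boldsymbol u$ and vanishes at $y$, since otherwise all but finitely many elements would be solutions. Thus the degree $n$ of $y$ over $\mathbb R((t))$ is bounded independently of the arc. This degree is the least common denominator of the exponents of $y$. If $n$ were even, the automorphism $t^{1/n}\mapsto-t^{1/n}$ would fix $\boldsymbol u$ and produce a second solution. □

### Proof of Theorem 1

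A quadratic map satisfies $\boldsymbol F(\boldsymbol a+\boldsymbol b)-\boldsymbol F(\boldsymbol a-\boldsymbol b)=2\,D\boldsymbol F(\boldsymbol a)\boldsymbol b$. If it is injective, its Jacobian is therefore nowhere singular. By [6], the inverse of such a quadratic map is rational, with denominators that have no real zero; see also [7, Sect. 3]. This proves necessity.

Conversely, let $\phi=f/q$, where $q$ has no real zero. Applying F.3 to $q^2$ gives $\phi=b/(1+\|\boldsymbol a\|^2)$ for a polynomial $b$ and a polynomial vector $\boldsymbol a$. Compute $\boldsymbol a$ and $b$ by an acyclic network of sums and products. Then append a group $(y,\boldsymbol w)$ whose components of $\boldsymbol F$ are

$$y+\boldsymbol a^\top\boldsymbol w-b,\qquad\boldsymbol w-y\boldsymbol a .$$

For all values of $\boldsymbol a$ and $b$, this map is affine, with linear part equal to the identity plus a skew-symmetric matrix. It is thus a monotone bijection. Its zero has $y=\phi$. □

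### Proof of Theorem 2: necessity

We need a rigidity property of monotone maps.

**Lemma 3** *Let $\boldsymbol G$ be a monotone polynomial map over an ordered field, and suppose that $\boldsymbol v^\top\boldsymbol G(s\boldsymbol v)$ does not depend on $s$. Then there is a vector $\boldsymbol b$ such that, for all $s$ and $\boldsymbol y$,*

$$\boldsymbol G(s\boldsymbol v)=\boldsymbol G(\boldsymbol 0)+s\boldsymbol b,\qquad\boldsymbol v^\top\boldsymbol G(\boldsymbol y)=\boldsymbol v^\top\boldsymbol G(\boldsymbol 0)-\boldsymbol b^\top\boldsymbol y .$$

*Proof* Subtract $\boldsymbol G(\boldsymbol 0)$ from $\boldsymbol G$. Monotonicity at $\boldsymbol y$ and $s\boldsymbol v$ gives

$$\boldsymbol y^\top\boldsymbol G(\boldsymbol y)-s\,\boldsymbol v^\top\boldsymbol G(\boldsymbol y)-\boldsymbol y^\top\boldsymbol G(s\boldsymbol v)\ge0 .$$

If $\boldsymbol G(s\boldsymbol v)$ had degree at least two in $s$, this would fail for large $s$ with $\boldsymbol y$ equal to its leading coefficient. Hence $\boldsymbol G(s\boldsymbol v)=s\boldsymbol b$. The left side is now affine in $s$, so its slope vanishes. □

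By Lemma 1, only the condition on $e(\phi)$ remains. Fix a prime $p>P$ and an arc, and solve the cascade over $\mathbb P$ using F.1. We show, group by group, that no exponent has a denominator divisible by $p$.

Suppose that the earlier signals lie in $\mathbb R((t^{1/n_0}))$ with $p\nmid n_0$. The signal $\boldsymbol z$ of the current group is the unique zero of a monotone map $\boldsymbol G$ of degree at most $P$ with coefficients in that field. Let $n$ be the least multiple of $n_0$ such that $\boldsymbol z$ has entries in $\mathbb R((t^{1/n}))$, and assume that $p\mid n$.

Put $\tau=t^{1/n}$ and $\mathbb K=\mathbb R((\tau^p))$. The coefficients of $\boldsymbol G$ lie in $\mathbb K$. Write $\boldsymbol z=\sum_{j=0}^{p-1}\tau^j\boldsymbol v_j$ with vectors $\boldsymbol v_j$ over $\mathbb K$, and translate so that $\boldsymbol v_0=\boldsymbol 0$. Define

$$g_j(\boldsymbol y):=\tau^j\boldsymbol v_j^\top\boldsymbol G\Big(\sum_{l=1}^{p-1}y_l\tau^l\boldsymbol v_l\Big),\qquad j=1,\dots,p-1 .$$

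The map $\boldsymbol g$ is monotone and satisfies $\boldsymbol g(\boldsymbol 1)=\boldsymbol 0$. We claim that it vanishes identically.

Otherwise, let $\tau^w$ be the lowest power of $\tau$ in its coefficients, and let $\bar{\boldsymbol g}$ be the coefficient of $\tau^w$. Then $\bar{\boldsymbol g}$ is a nonzero real monotone map with $\bar{\boldsymbol g}(\boldsymbol 1)=\boldsymbol 0$. A monomial $\prod_l y_l^{\alpha_l}$ can occur in $\bar g_j$ only if

$$j+\sum_l l\alpha_l\equiv w\pmod p .\tag{3}$$

Suppose that $\bar g_j(\boldsymbol 0)\ne0$, so that $j\equiv w$. Since $P<p$, condition (3) excludes the monomials $y_j,\dots,y_j^P$ from $\bar g_j$. Lemma 3, applied to the $j$th axis, makes $\bar g_j$ affine. But (3) also excludes all linear terms. Hence $\bar g_j$ is a nonzero constant, contrary to $\bar g_j(\boldsymbol 1)=0$. It follows that $\bar{\boldsymbol g}(\boldsymbol 0)=\boldsymbol 0$.

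The nondecreasing polynomial $\boldsymbol 1^\top\bar{\boldsymbol g}(s\boldsymbol 1)$ now vanishes at $s=0$ and $s=1$, so it is zero. Lemma 3 applies with $\boldsymbol v=\boldsymbol 1$ and $\boldsymbol b=\bar{\boldsymbol g}(\boldsymbol 1)=\boldsymbol 0$, and gives $\sum_j\bar g_j=0$ identically. By (3), different components share no monomial. Thus $\bar{\boldsymbol g}=\boldsymbol 0$, a contradiction that proves the claim.

Consequently, $\boldsymbol z^\top\boldsymbol G(s\boldsymbol z)=\sum_jg_j(s\boldsymbol 1)=0$ for all $s$. Lemma 3 yields

$$\boldsymbol 0=\boldsymbol G(\boldsymbol z)=\boldsymbol G(\boldsymbol 0)+D\boldsymbol G(\boldsymbol 0)\boldsymbol z .$$

Expanding in the $\mathbb K$-basis $1,\tau,\dots,\tau^{p-1}$ shows that $\boldsymbol G(\boldsymbol 0)=\boldsymbol 0$. By uniqueness, $\boldsymbol z=\boldsymbol 0$. Before the translation, $\boldsymbol z$ therefore had entries in $\mathbb K$, contrary to the minimality of $n$. □

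### Proof of Theorem 2: sufficiency

Let $\phi$ satisfy the conditions, and write $e=e(\phi)$. We first pass from arcs to general valuations.

**Lemma 4** *Let $\mathbb F$ be real closed, and let $\mathbb R\subseteq\mathbb H\subseteq\mathbb F$ be a subfield that is henselian for the natural valuation. If its value group $\Omega$ is divisible by $e$, then $\phi(\boldsymbol u)\in\mathbb H$ for all $\boldsymbol u\in\mathbb H^k$.*

*Proof* As in Lemma 2, the element $y=\phi(\boldsymbol u)$ is algebraic over $\mathbb H$. Every root of its minimal polynomial $\mu$ satisfies the description of the graph. Thus $\mu$ has exactly one root in $\mathbb F$, and its degree is odd.

Assume that $y\notin\mathbb H$. By F.5(a), there are $b\in\mathbb H(y)$ and a prime $p$ with $\nu(b)\notin\Omega$ and $\gamma:=p\nu(b)\in\Omega$. Then $\gamma\notin p\Omega$, so $p\nmid e$.

Take a finitely generated subgroup $\Omega_0\subseteq\Omega$ containing $\gamma$, and finitely many of its positive elements. The homomorphisms $\Omega_0\to\mathbb R$ that are positive on these elements form a nonempty open cone. This cone contains integer-valued homomorphisms in every residue class modulo $p$, so one of them sends $\gamma$ outside $p\mathbb Z$. An ultraproduct of such maps embeds the ordered group $\Omega$ in an ultrapower $\Omega^*$ of $\mathbb Z$, with $\gamma\notin p\Omega^*$.

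By F.5(c), there is a henselian $\mathbb H^*\supseteq\mathbb H$ with residue field $\mathbb R$ and value group $\Omega^*$. Choose $t\in\mathbb H^*$ of value one. By F.6, both $\mathbb H^*$ and $\mathbb R((t))$ are elementary extensions of the henselization of $\mathbb R(t)$.

Over $\mathbb R((t))$, the description has a solution for every input after adjoining $t^{1/e}$. This statement is first-order, as one sees by using the basis $1,t^{1/e},\dots,t^{(e-1)/e}$. Hence the description at $\boldsymbol u$ has a solution $y^*$ in the formally real field $\mathbb H^*(t^{1/e})$. In a real closure of that field, $\mu$ has a root, and F.1 forces this root to equal $y^*$.

Thus $\mathbb H(y)$ embeds in $\mathbb H^*(t^{1/e})$ over $\mathbb H$. The embedding preserves values because $\mathbb H$ is henselian. It follows that $e\nu(b)\in\Omega^*$, so $e\gamma\in p\Omega^*$. Since $p\nmid e$, we get $\gamma\in p\Omega^*$, a contradiction. □

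**Step 1: Building blocks.** Let $\mathcal C$ be the set of responses of order-$P$ monotone cascades whose first group consists of the $k$ input nodes and obeys $x_i=\zeta_i$. Such cascades can share their first group, and further groups can be appended to them.

Appending constants, sums, and products shows that $\mathcal C$ is a ring containing the polynomials. We may also append $z^p-v$ for odd primes $p\le P$, and $\|\boldsymbol z\|^2\boldsymbol z-\boldsymbol v$. Hence $\mathcal C$ is closed under $e$th roots, and under solving

$$\|\boldsymbol z\|^{M-1}\boldsymbol z=\boldsymbol v\quad\text{when $M$ is a power of three.}\tag{4}$$

One more block is needed. Let $\boldsymbol v$ list the entries of vectors $\boldsymbol a,\boldsymbol b,\boldsymbol c$ and of a matrix $\boldsymbol C$, followed by any number of further entries. With $r^2:=(s^2+\|\boldsymbol v\|^2)/2$, put

$$\boldsymbol B(s,\boldsymbol v;\boldsymbol z):=(r^2+\|\boldsymbol z\|^2)\boldsymbol z+\tfrac1{10}\big[(\boldsymbol a^\top\boldsymbol z)\boldsymbol z+\|\boldsymbol z\|^2\boldsymbol b+s^2\boldsymbol c+s\boldsymbol C\boldsymbol z\big].\tag{5}$$

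This map is homogeneous of degree three in $(s,\boldsymbol v,\boldsymbol z)$. The Jacobian of the bracket in $\boldsymbol z$ has norm at most

$$4\|\boldsymbol v\|\|\boldsymbol z\|+|s|\|\boldsymbol v\|\le5(r^2+\|\boldsymbol z\|^2).$$

The symmetrized Jacobian of $\boldsymbol B$ is therefore at least $\tfrac12\|\boldsymbol z\|^2\boldsymbol I$. For every $(s,\boldsymbol v)$, the map is strictly monotone and coercive, hence bijective. So $\mathcal C$ is closed under solving $\boldsymbol B=\boldsymbol 0$.

**Step 2: A field of functions.** Fix a nonempty irreducible algebraic set $\mathcal W\subseteq\mathbb R^k$. Consider the constructible functions on $\mathcal W$, and identify two of them if they agree outside a proper algebraic subset. By Lemma 1, they form a ring $\mathbb M$. The zero set of such a function either lies in a proper algebraic subset or contains the complement of one. Hence $\mathbb M$ is a formally real field. It is algebraic over the function field $\mathbb R(\mathcal W)$, as in Lemma 2.

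Let $\mathbb F\supseteq\mathbb R(\mathcal W)$ be real closed, and let $\boldsymbol u\in\mathbb F^k$ consist of the coordinate functions. By F.1, the map $g\mapsto g(\boldsymbol u)$ embeds $\mathbb M$ in $\mathbb F$. On every intermediate field, this is the *only* embedding in $\mathbb F$ over $\mathbb R(\mathcal W)$. Indeed, $(\boldsymbol u,g)$ satisfies the description of the graph of $g$ in $\mathbb M$. Embeddings preserve this description, and it has only one solution in $\mathbb F$.

The quotients $g/d$, with $g\in\mathcal C$ and $d$ a polynomial not identically zero on $\mathcal W$, form a ring $\mathbb K$ between $\mathbb R(\mathcal W)$ and $\mathbb M$. Since $\mathbb M$ is algebraic, $\mathbb K$ is a field. It is closed under $e$th roots because $(g/d)^{1/e}=(gd^{e-1})^{1/e}/d$.

Steps 3 and 4 show that $\phi\in\mathbb K$. Suppose instead that $\mathbb L:=\mathbb K(\phi)$ has degree $n>1$. For each ordering of $\mathbb K$, exactly one of the $n$ embeddings of $\mathbb L$ lands in the real closure $\mathbb F$. The others form complex conjugate pairs, so $n\ge3$. Denote the images of $b\in\mathbb L$ by $b_1\in\mathbb F$ and $b_2,\dots,b_n\in\mathbb F(\sqrt{-1})$.

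**Step 3: Isolating the real embedding.** For each ordering, put

$$E(b):=\max\{|b_1-1|,|b_2|,\dots,|b_n|\}.$$

We claim that for every real $\epsilon>0$, one element $\tau\in\mathbb L$ satisfies $E(\tau)\le\epsilon$ under all orderings simultaneously.

Let $\Delta(b)\in\mathbb K$ be the sum of the squared coefficients of $\prod_j(T-b_j)-(T-1)T^{n-1}$. There is a real $A>0$, depending only on $n$ and $\epsilon$, such that

$$E(b)\le\epsilon/2+A\,\Delta(b).\tag{6}$$

By F.1, it suffices to check (6) for a real number $b_1$ and conjugate pairs of complex numbers $b_2,\dots,b_n$. If $\Delta$ is small, exactly one root is near one and the others are near zero. That root cannot belong to a conjugate pair, so it is $b_1$. If $\Delta$ is bounded away from zero, Cauchy's root bound $E\le3+\sqrt\Delta$ gives (6).

Fix an ordering. The value group of $\mathbb K$ is divisible by $e$, so Lemma 4 places $\phi_1$ in the henselization of $\mathbb K$. By F.5(b), the first embedding induces a valuation on $\mathbb L$ that no other embedding induces. Moreover, some $b\in\mathbb L$ has residue one at that valuation and residue zero at the others. For this $b$, the quantity $\Delta(b)$ is infinitesimal.

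Set $\kappa=\epsilon/(12A)$. By compactness in F.2, there are $b^{(1)},\dots,b^{(m)}$ such that each ordering has $\Delta(b^{(l)})<\kappa$ for some $l$. Define

$$a_l:=\kappa+\Delta(b^{(l)}),\qquad w_l:=\frac{a_l^{-m}}{\sum_ja_j^{-m}},\qquad\tau:=\sum_lw_lb^{(l)} .$$

Under any ordering, $a:=\min_la_l<2\kappa$. The terms with $a_l\le2a$ contribute at most $2a$ to $\sum_lw_la_l$. Each other term is at most $a(a/a_l)^{m-1}\le2^{1-m}a$. Hence $\sum_lw_la_l\le3a<6\kappa$. Convexity of $E$ and (6) give $E(\tau)\le\epsilon/2+6A\kappa=\epsilon$.

**Step 4: One cubic block computes $\tau$.** Choose a real $\eta>0$ with $3n\eta^2\le40^{-2}$, and set $\lambda=1+2n\eta^2$. Take $\tau$ from Step 3, with $\epsilon<1/2$ small in terms of $n$ and $\eta$. Then

$$\lambda\tau^{n-1}-1-\eta^2\sum_{l=0}^{n-2}\tau^{2l}$$

is close to $(n+1)\eta^2$ under every ordering of $\mathbb L$. By F.2, it is a sum of squares. Thus there is a vector $\boldsymbol\theta$ over $\mathbb L$, beginning with the entries $\eta,\eta\tau,\dots,\eta\tau^{n-2}$, such that

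$$1+\boldsymbol\theta^\top\boldsymbol\theta=\lambda\tau^{n-1}.\tag{7}$$

For small $\epsilon$, this also gives $\|\boldsymbol\theta_1\|^2\le3n\eta^2\le40^{-2}$.

Fix an ordering, and write $\prod_{j\ge2}(T-\tau_j)=T^{n-1}+\sum_{l\le n-2}q_lT^l$ with $q_l\in\mathbb F$. Let $\boldsymbol\ell$ have the entries $\lambda q_l/\eta$, followed by zeros. Since $|q_l|\le2^n\epsilon$, we have $\|\boldsymbol\ell\|\le1/40$ for small $\epsilon$. By (7), the polynomial $1+\boldsymbol z^\top\boldsymbol z+\boldsymbol\ell^\top\boldsymbol z$ vanishes at $\boldsymbol\theta_2,\dots,\boldsymbol\theta_n$. Therefore

$$(1+\boldsymbol z^\top\boldsymbol z+\boldsymbol\ell^\top\boldsymbol z)(\boldsymbol z-\boldsymbol\theta_1)\tag{8}$$

vanishes at all $n$ images of $\boldsymbol\theta$.

For a parameter vector $\boldsymbol\beta=(\boldsymbol a,\boldsymbol b,\boldsymbol c,\boldsymbol C)$, define

$$\boldsymbol G_{\boldsymbol\beta}(\boldsymbol z):=(1+\boldsymbol z^\top\boldsymbol z)\boldsymbol z+(\boldsymbol a^\top\boldsymbol z)\boldsymbol z+(\boldsymbol z^\top\boldsymbol z)\boldsymbol b+\boldsymbol c+\boldsymbol C\boldsymbol z .$$

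The map (8) has this form, with $\boldsymbol\beta^*=(\boldsymbol\ell,-\boldsymbol\theta_1,-\boldsymbol\theta_1,-\boldsymbol\theta_1\boldsymbol\ell^\top)$ and $\|\boldsymbol\beta^*\|\le1/10$. We now replace $\boldsymbol\beta^*$ by a vector over $\mathbb K$.

Expanding $\boldsymbol G_{\boldsymbol\beta}(\boldsymbol\theta)=\boldsymbol 0$ in a $\mathbb K$-basis of $\mathbb L$ gives a linear system for $\boldsymbol\beta$ with coefficients in $\mathbb K$. The matrix of images of this basis under the $n$ embeddings is invertible, so $\boldsymbol\beta^*$ solves the system over $\mathbb F$. The system is therefore consistent over $\mathbb K$. Let $\boldsymbol\beta$ be its solution orthogonal to the null space. This vector has entries in $\mathbb K$ and does not depend on the ordering. Under every ordering it is the minimum-norm solution, so $\|\boldsymbol\beta\|\le1/10$.

By F.2, the vector $10\boldsymbol\beta$ extends to a vector $\boldsymbol\omega$ over $\mathbb K$ with $\|\boldsymbol\omega\|^2=1$. Write $\boldsymbol\omega=\boldsymbol v/d$, where $\boldsymbol v$ has entries in $\mathcal C$ and $d$ is a polynomial. By (5),

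$$\boldsymbol B(d,\boldsymbol v;d\boldsymbol\theta)=d^3\boldsymbol G_{\boldsymbol\beta}(\boldsymbol\theta)=\boldsymbol 0$$

outside a proper algebraic subset of $\mathcal W$. The unique zero of this block has entries in $\mathcal C$, so $\boldsymbol\theta$ has entries in $\mathbb K$. In particular $\tau\in\mathbb K$, which contradicts $\tau_1\ne\tau_2$. Hence $\phi\in\mathbb K$.

**Step 5: Removing the exceptional sets.** We show that on every algebraic set $\mathcal W\subseteq\mathbb R^k$, the function $\phi$ agrees everywhere with a member of $\mathcal C$. The case $\mathcal W=\mathbb R^k$ is the theorem. Induction over algebraic subsets combined with F.4 is familiar from the theory of continuous rational functions [17]. Here the required division is carried out by (4).

Let $\mathcal W$ be a minimal counterexample, and apply Steps 2–4 to one of its irreducible components. Multiply numerator and denominator by a polynomial that vanishes on the exceptional set and the other components, but not on the chosen component. This gives $h\in\mathcal C$ and a polynomial $d$ such that $d\phi=h$ on $\mathcal W$ and $\mathcal U:=\mathcal W\setminus\{d=0\}$ is nonempty.

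Let $\mathcal A$ be the ring of functions $g/d^j$ on $\mathcal U$, with $g\in\mathcal C$. It contains the restriction of $\phi$ and has two properties.

*(i) If $\boldsymbol a$ is a vector over $\mathcal A$, then $1/(1+\|\boldsymbol a\|^2)\in\mathcal A$.* For some $j$, the vector $d^j(1,\boldsymbol a)$ is the restriction of a vector $\boldsymbol v$ over $\mathcal C$. The solution of $\|\boldsymbol z\|^2\boldsymbol z=\boldsymbol v$ has first entry $z_1$ with $z_1^3=d^j/(1+\|\boldsymbol a\|^2)$ on $\mathcal U$.

*(ii) Every positive $f\in\mathcal A$ is a sum of squares in $\mathcal A$.* Let $\boldsymbol F$ be a cascade computing the numerator of $f$. Apply F.3 on the algebraic set of triples $(\boldsymbol u,\boldsymbol x,w)$ with $\boldsymbol u\in\mathcal W$, $\boldsymbol F(\boldsymbol x)=(\boldsymbol u,\boldsymbol 0)$, and $w\,d(\boldsymbol u)=1$. We obtain $f\sigma_1=1+\sigma_2$ with sums of squares $\sigma_1,\sigma_2\in\mathcal A$. Then $f=f^2\sigma_1(1+\sigma_2)/(1+\sigma_2)^2$, and (i) applies.

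By minimality, some $g\in\mathcal C$ equals $\phi$ on $\mathcal W\cap\{d=0\}$. The function $\psi:=\phi-g$ is continuous and vanishes there. By F.4, we have $|\psi|^M\le\Lambda|d|/2$ on $\mathcal W$ for some power of three $M$. By (i) and (ii), the function $\psi^M/(\Lambda d)$ is the first entry of a unit vector $\boldsymbol\omega$ over $\mathcal A$.

Choose a power of three $M'$ such that $d^{M'-1}\boldsymbol\omega$ is the restriction of a vector $\boldsymbol v$ over $\mathcal C$. Using (4), solve $\|\boldsymbol z\|^{M'-1}\boldsymbol z=d\boldsymbol v$. The solution equals $d\boldsymbol\omega$ on $\mathcal U$ and vanishes where $d=0$. Hence $\Lambda z_1=\psi^M$ on all of $\mathcal W$. Thus $g+(\Lambda z_1)^{1/M}\in\mathcal C$ agrees with $\phi$ on $\mathcal W$, a contradiction. □

### Proof of Theorem 3

Necessity is Lemma 1. For sufficiency, Lemma 2 and Theorem 2 provide a uniquely solvable model $\boldsymbol F$ of some order with response $\phi$. We lower its order by the method of [10].

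Let $c\,ab$ be a term of $F_i$, where $a$ and $b$ are nonconstant monomials. Add two nodes $s$ and $s'$ with components $s+a$ and $s'+b$, and replace $F_i$ by $F_i-c(s+a)(s'+b)$. The new inputs determine $s+a$ and $s'+b$, so the new map is again bijective. When those inputs vanish, the old equations are unchanged. The term $ab$ disappears, and the new monomials are $ss'$, $sb$, $s'a$, $s$, $s'$, $a$, and $b$.

Taking $\deg a=2$ removes, one at a time, all terms of degree at least four. Next apply the same step to $x_j^3=x_j\cdot x_j^2$, then to $x_lx_j^2=x_j\cdot(x_lx_j)$ with $l\ne j$, and finally to $x_j^2=x_j\cdot x_j$. The resulting map $\boldsymbol F$ is cubic and has no repeated factors.

Finally, consider the doubled model

$$\boldsymbol x=\boldsymbol y+\boldsymbol\zeta',\qquad\boldsymbol y=\boldsymbol x-\boldsymbol F(\boldsymbol x)+\boldsymbol\zeta .$$

It is simple and equivalent to $\boldsymbol F(\boldsymbol x)=\boldsymbol\zeta+\boldsymbol\zeta'$, $\boldsymbol y=\boldsymbol x-\boldsymbol\zeta'$. It is therefore uniquely solvable and has response $\phi$. □

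### Proof of Corollary 1

(a) Use the field $\mathbb M$ of Step 2 with $\mathcal W=\mathbb R^k$. A constructible function that vanishes on a nonempty open set is zero in $\mathbb M$. Up to a scalar, the given polynomial is thus the minimal polynomial of $\phi$. It has exactly one root in a real closure of $\mathbb R(\boldsymbol u)$, so its degree is odd.

(b) Write $\phi(1/t)=g(t^{1/e})$, where $e=e(\phi)$. The Laurent series $g$ is algebraic, so it converges near zero. The pair $(s^{-e},g(s))$ satisfies the description of the graph as a pair of series, hence also for all small nonzero real $s$. Boundedness makes $g$ a power series. Since $e$ is odd, both limits equal $g(0)$. □

## Abbreviations

AGVM: Autoregressive graph Volterra model. SEM: Structural equation model.
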